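# A sharp oracle inequality for quasi-likelihood selection among non-identifiable short-memory time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider affine causal time series whose conditional mean and variance expand on a known nondegenerate dictionary with coefficients $O(j^{-10})$, under moment and weak dependence conditions. The law of the noise is unknown. The candidate models are arbitrary closed sets of such coefficients, so they may be non-identifiable, nonconvex, misspecified and of growing dimension. We construct a randomized criterion that selects one of the quasi-maximum likelihood estimators fitted on the whole sample. When the family approximates the truth, it satisfies, in probability, an oracle inequality with leading constant one. The entropy of a model enters the remainder only through a power arbitrarily close to $1/2$. The same criterion is consistent when the family contains a regular true model. It is asymptotically efficient when $n$ times the oracle loss diverges fast enough and does not collapse between sample sizes $n/2$ and $n$. The results apply to ARMA and GARCH models of growing orders.

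## 1. Introduction

Two things are usually asked of a model selection criterion. If one of the models is true, the criterion should find it: this is *consistency*. If none is true, the loss of the selected estimator should be equivalent to the smallest loss among the candidates: this is *efficiency*. We study both for the following processes.

**Class $\mathcal{AC}(\Psi)$.** *Given known functions $\Psi_j:\mathbb R^j\to\mathbb R^2$, a process $X$ belongs to $\mathcal{AC}(\Psi)$ if, for a real sequence $\theta$ and an i.i.d. noise $(\xi_t)$,*
$$X_t=f_\theta^t+(H_\theta^t)^{1/2}\xi_t,\qquad (f_\theta^t,H_\theta^t)=\sum_{j\ge1}\theta_j\Psi_j^t,\qquad \Psi_j^t=\Psi_j(X_{t-1},\dots,X_{t-j}).\tag{1.1}$$

Two basic cases are:

- $f_\theta^t=\sum_j a_jX_{t-j}$ with $H_\theta^t$ constant, the AR($\infty$) processes, which include invertible ARMA processes;
- $f_\theta^t=0$ with $H_\theta^t=b_0+\sum_jb_jX_{t-j}^2$, the ARCH($\infty$) processes, which include GARCH processes.

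Bardet, Kare and Kengne (2021) study efficiency and consistency for affine causal processes. Their family of models is fixed and finite, contains the truth, and is identifiable. They point out that identifiability fails for overfitted ARMA models. The ideal penalty is then no longer given by an Akaike-type trace, and likelihood ratios have nonstandard limits (Dacunha-Castelle and Gassiat, 1999).

Consistency alone is well understood, also without identifiability; see Hannan (1980), Bardet, Kamila and Kengne (2020) and Mendes (2026). Efficiency has been obtained for linear or regular models: see Shibata (1980), Taniguchi (1980) and Ing and Wei (2005), and Arlot and Massart (2009) for independent data. For autoregressions, Ing (2007) and Ding, Tarokh and Yang (2018) obtain both properties at once.

For general models, penalization gives bounds with a constant larger than one and a remainder proportional to the complexity of the model (Barron, Birgé and Massart, 1999; Baraud, Giraud and Huet, 2014). Such a remainder is as large as the estimation error, so it cannot give efficiency. Sharper bounds are available in Gaussian regression for Lipschitz estimators (Bellec and Zhang, 2021), but estimators over nonconvex sets can be discontinuous. Hold-out and the coupled bootstrap (Oliveira, Lei and Tibshirani, 2021) assess estimators fitted to fewer or noisier data.

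Our contributions, under Assumptions **A0**–**A3** below, are the following.

1. We prove an oracle inequality with leading constant one for full-sample quasi-maximum likelihood estimators (QMLE) over arbitrary closed models, valid whenever its right-hand side tends to zero. For ARMA and GARCH models of growing orders, an AR($\infty$) or ARCH($\infty$) truth, and any $\beta>1/2$, it reads
$$\ell(\widehat\theta_{\widehat m})\le(1+o_P(1))\min_m\Big\{\ell(\widehat\theta_m)+\frac{(|m|\log n)^{\beta}}n\Big\},\tag{1.2}$$
where $\ell$ is the loss and $|m|$ the number of parameters.
2. We deduce efficiency under a growth condition on the oracle loss. We verify this condition for Gaussian autoregressions with random, algebraically or geometrically decaying coefficients.
3. We show that the same criterion is consistent, with regularity required of the true model only.

To our knowledge, no inequality of this kind was available for non-identifiable models of growing dimension. The results hold in probability, not in expectation. The decay $j^{-10}$, which we have not optimized, is stronger than in Bardet, Kare and Kengne (2021). The criterion is a theoretical construction, and we make no claim about its computational cost or its behavior in moderate samples.

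Section 2 sets up the framework. Section 3 states the assumptions and a Gaussian approximation. Section 4 constructs the criterion, and Section 5 gives the main theorems. Section 6 treats examples. The proofs are in Section 7.

## 2. Model selection framework

### 2.1. Quasi-likelihood and loss

We observe $X_1,\dots,X_n$ from (1.1), with parameter $\theta^*$ in a known set $\Theta$. The contrast and the loss are
$$\gamma(\theta,X_t)=\frac{(X_t-f_\theta^t)^2}{H_\theta^t}+\log H_\theta^t,\qquad \ell(\theta)=\mathbb E[\gamma(\theta,X_0)-\gamma(\theta^*,X_0)].$$
A hat on $\Psi_j^t$, $f^t_\theta$, $H^t_\theta$ or $\gamma$ means that $X_s$ is replaced by $0$ for $s\le0$. For a set $I$ of dates, put $C_I(\theta)=\sum_{t\in I}\gamma(\theta,X_t)$, and define $\widehat C_I$ likewise. Let
$$n_0=\lfloor n/2\rfloor,\qquad I_1=\{1,\dots,n_0\},\qquad I_2=\{n_0+1,\dots,n\},\qquad N=|I_2|.$$

### 2.2. The models

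Let $(\Theta_m)_{m\in\mathcal M_n}$ be a finite family of nonempty closed subsets of $\Theta$, which may depend on $n$. The QMLE $\widehat\theta_m$ is any measurable minimizer of $\widehat C_{I_1\cup I_2}$ on $\Theta_m$. The half-sample QMLE $\widehat\theta_m'$ minimizes $\widehat C_{I_1}$ on $\Theta_m$.

We fix weights $x_m\ge1$ with $\sum_me^{-x_m}\le1$. Let $\mathcal H_m$ be the logarithm of the size of a smallest $n^{-1/2}$-net of $\Theta_m$ for the $\ell^1$ distance. Finally, the half-sample oracle is measured by
$$R_n=\min_{m\in\mathcal M_n}\{n\,\ell(\widehat\theta'_m)+x_m\}.$$

## 3. Asymptotic behavior of the quasi-likelihood

### 3.1. Notations and assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. For a sequence $u$, put
$$|u|_w=\sum_j\sqrt j\,|u_j|,\qquad z_t(u)=\Big(\frac{f_u^t}{(H^t_{\theta^*})^{1/2}},\frac{H_u^t}{\sqrt2H^t_{\theta^*}}\Big)^{\!\top},\qquad \|u\|_*^2=\mathbb E|z_0(u)|^2 .$$
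The associated inner product is $\langle\cdot,\cdot\rangle_*$. Let $\zeta_t=(\xi_t,(\xi_t^2-1)/\sqrt2)^\top$, with covariance matrix $\Omega$.

If $(Z_t)$ is a stationary causal function of the noise, let $Z'_t$ be its value when $\xi_0$ is replaced by an independent copy. Following Wu (2005), put
$$[Z]_p=\|Z_0\|_p+\sum_{t\ge0}\|Z_t-Z_t'\|_p.$$

**Assumption A0.** *The noise satisfies $\mathbb E\xi_0=0$, $\mathbb E\xi_0^2=1$, $\mathbb E\xi_0^8<\infty$, and its law is not carried by two points. The process $X$ is a stationary causal function of the noise, and $\theta^*\in\Theta$.*

In particular, $\Omega$ is invertible.

**Assumption A1.** *$\Theta$ is a closed convex subset of $\{\theta:|\theta_j|\le C_0j^{-10}\text{ for all }j\}$. There is $\underline h>0$ such that $H_\theta^t\ge\underline h$ and $\widehat H_\theta^t\ge\underline h$ on $\Theta$.*

**Assumption A2.** *For some $r>6$, $\sup_j[\Psi_j]_r<\infty$ and $\sup_{j,t}\|\widehat\Psi_j^t\|_r<\infty$.*

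**Assumption A3.** *There is $C$ such that $|u|_w\le Ck\|u\|_*$ for all $k$ and all $u$ supported on $\{1,\dots,k\}$.*

Assumption **A3** says that the dictionary is nondegenerate. None of the assumptions concerns the models $\Theta_m$ or their parametrization.

### 3.2. A Gaussian approximation valid for all models

Let $d=\lfloor n^{1/14}\rfloor$, and let $\pi$ keep the first $d$ coordinates of a sequence. Let $\widetilde\theta$ minimize $\widehat C_{I_1}$ on $\Theta$. Define $\widetilde z_t$ and $\widetilde\zeta_t$ like $z_t$ and $\zeta_t$, using $\widehat H^t_{\widetilde\theta}$ and the standardized residual at $\widetilde\theta$. On $\mathbb R^d$, we regard $z_t$ and $\widetilde z_t$ as $2\times d$ matrices.

Let $\widehat\Omega$, $\widehat F$ and $\widehat G$ be the averages over $n/4<t\le n_0$ of $\widetilde\zeta_t\widetilde\zeta_t^\top$, $\widetilde z_t^\top\widetilde z_t$ and $\widetilde z_t^\top\widehat\Omega\widetilde z_t$. Put $\widehat\Sigma=\widehat F^{-1/2}\widehat G\widehat F^{-1/2}$. These matrices are invertible with probability tending to one; otherwise we select any model. With $\tau=d^{-5/4}$ and an independent $W\sim\mathcal N(0,I_d)$, define
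$$v(\theta)=(N\widehat F)^{1/2}\pi(\theta-\widetilde\theta),\qquad \mu=v(\theta^*),\qquad Y=(N\widehat F)^{-1/2}\sum_{t\in I_2}\widetilde z_t^\top\widetilde\zeta_t+\tau W .$$

On the compact set $\mathcal T_m=v(\Theta_m)\cap\{|v|\le d\}$, consider the lower semicontinuous function
$$g_m(v)=\tfrac12|v|^2+\tfrac12\min\{\widehat C_{I_1}(\theta):\theta\in\Theta_m,\ v(\theta)=v\}.$$
Both $\mathcal T_m$ and $g_m$ depend on the first half of the sample only. For $y\in\mathbb R^d$, the set of *near-maximizers* $\mathcal V_m(y)$ consists of the $v\in\mathcal T_m$ such that
$$\langle y,v'\rangle-g_m(v')\le\langle y,v\rangle-g_m(v)+d^{-1/2}(1+|v-v'|)\quad\text{for all }v'\in\mathcal T_m.\tag{3.1}$$

**Proposition 1.** *Under* **A0**–**A3**, *the following statements hold.*

1. *For some $\Lambda$, the eigenvalues of $\widehat\Sigma$ lie in $[1/\Lambda,\Lambda]$ with probability tending to one, and $|\mu|=O_P(d^{0.7})$. Given $\mathcal F=\sigma(\xi_t,t\le n_0)$, the law of $Y$ is at total variation distance $o_P(1)$ from $\mathcal N(\mu,\widehat\Sigma)$.*
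2. *With probability tending to one, for every $m$, either $v(\widehat\theta_m)\in\mathcal V_m(Y)$ or $|v(\widehat\theta_m)|>d$.*
3. *Uniformly on $\Theta$, $|v(\theta)-\mu|=(1+o_P(1))\sqrt N\|\theta-\theta^*\|_*+o_P(1)$.*

The set $\mathcal V_m(Y)$ may contain distant points, so $Y$ does not determine the QMLE, even approximately. The criterion must therefore work for all near-maximizers at once.

## 4. A data-driven criterion

Suppose that we could find a point $p$ such that $\mu-p$ is nearly orthogonal to $v-p$ for every candidate $v$. By Pythagoras' theorem, the observable quantities $|v-p|^2$ would then rank the losses $|v-\mu|^2$. We construct such points.

The inputs are a vector $Y$, a covariance matrix $\Sigma$, the sets $\mathcal V_m(\cdot)$, candidate points $v_m$, and two numbers $\alpha\in(0,1)$ and $\beta\in(1/2,1)$. We also use a finite list $\mathcal C\subset\mathbb R^d$ with weights $x_{c'}\ge1$ satisfying $\sum_{c'\in\mathcal C}e^{-x_{c'}}\le1$. All auxiliary draws are independent, and minimizers are chosen measurably.

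**Step 1: a center.** Draw $W_0\sim\mathcal N(0,\Sigma)$ and put $Y_\pm=Y\pm W_0$. Let $c$ minimize $|Y_+-c'|^2+8\|\Sigma\|x_{c'}$ over $c'\in\mathcal C$.

**Step 2: a reference point at each scale.** For each integer $i\ge1$, put
$$\alpha_i=\frac\alpha{i^2},\qquad K=\lceil\alpha_i^{-3}\rceil,\qquad\varepsilon=\frac{\alpha_i}{K2^i},\qquad\lambda=\frac K{\varepsilon\alpha_i},\qquad t_j=1+j\varepsilon .$$
Draw $J$ uniformly in $\{0,\dots,K-1\}$. Draw a Brownian bridge $B$, with covariance $2\Sigma$ per unit time, from $B_0=0$ to $B_{t_J}=\sqrt{t_J}\,(Y_--c)$. Put
$$y_j=\tfrac12\big(Y_++c+t_j^{-1/2}B_{t_j}\big),\qquad V_j=c+\varepsilon^{-1}(B_{t_{j+1}}-B_{t_j}),$$
so that $y_J=Y$.

Start from $p_0=c$. The *trial points* at step $j$ are $p_j$, with cost $0$, and the points
$$p_j\pm\alpha(v-p_j),\qquad v\in\mathcal V_m(y_j),\quad|v-c|\le2^i,\quad m\in\mathcal M_n,$$
with cost $\lambda x_m$. For $j<J$, let $p_{j+1}$ minimize $|V_j-p|^2+\mathrm{cost}(p)$ over the trial points. Set $p^{(i)}=p_J$ if $|p_J-c|\le2^{i+2}$, and $p^{(i)}=c$ otherwise.

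**Step 3: selection.** For a pair $(m,m')$, let $p_{mm'}=p^{(i)}$, where $i\ge1$ is the least integer with $\alpha2^i\ge|v_m-c|\vee|v_{m'}-c|$. With $\omega_m=\alpha^{-12}x_m$, put
$$\mathrm{pen}(m)=\omega_m|v_m-c|^{2\beta}+\omega_m^{1/(1-\beta)},$$
$$\widehat m\in\operatorname*{argmin}_m\ \max_{m'}\big\{|v_m-p_{mm'}|^2-|v_{m'}-p_{mm'}|^2+\mathrm{pen}(m)-\mathrm{pen}(m')\big\}.\tag{4.1}$$

**Proposition 2.** *Let $Y\sim\mathcal N(\mu,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. Let the compact sets $\mathcal T_m$, the lower semicontinuous functions $g_m$ and the list $\mathcal C$ be arbitrary and nonrandom. Put $\rho=|c-\mu|$ and $L(m)=|v_m-\mu|^2+\mathrm{pen}(m)$. There are $C$ and $\alpha_0>0$, depending only on $(\Lambda,\beta)$, such that the following holds for $\alpha\le\alpha_0$.*

1. *For $x>0$, with probability at least $1-e^{-x}$, $\rho^2\le C\min_{c'\in\mathcal C}\{|c'-\mu|^2+x_{c'}+x\}$.*
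2. *With probability at least $1-C\alpha$,*
$$L(\widehat m)\le(1+C\alpha)\min_mL(m)$$
*simultaneously for all families $(v_m)$ such that, for each $m$, $v_m\in\mathcal V_m(Y)$ or $|v_m-\mu|\ge\rho/\alpha$.*

The constants do not depend on $d$. For a good candidate, the penalty involves $\rho^{2\beta}$, which is nearly the square root of the loss of the center. The next result shows that this term cannot be replaced by a constant, even with two models.

**Proposition 3.** *For every $A>0$ there are a dimension $d$ and two finite subsets of $\mathbb R^d$ with the following property. Consider any randomized rule that chooses between the projections of $Y\sim\mathcal N(\mu,I_d)$ on these sets. For some $\mu$, with probability at least $e^{-10}/4$, the rejected projection equals $\mu$ and the chosen one has squared error at least $A$.*

**Remark 1.** Several ingredients come from earlier work.

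- Step 1 combines data fission (Leiner et al., 2021; Oliveira, Lei and Tibshirani, 2021) with minimum complexity estimation (Barron and Cover, 1991).
- Step 2 uses the fact that a small increase in sample size cannot be detected, which underlies sample amplification (Axelrod et al., 2022). Its potential argument is that of boosting and multicalibration (Hébert-Johnson et al., 2018).
- The min-max form of (4.1) is in the spirit of Baraud (2011).

## 5. Efficient and consistent model selection

Fix $\beta\in(1/2,1)$ and a sequence $\kappa_n\to\infty$ with $\kappa_n\le\log n$. We apply (4.1) to the objects of Section 3.2, with
$$\Sigma=\widehat\Sigma,\qquad v_m=v(\widehat\theta_m),\qquad\alpha=\kappa_n^{-(1-\beta)/14}.$$
The list $\mathcal C$ consists of the images under $v$ of:

- the point $\widetilde\theta$, with weight $2$;
- each $\widehat\theta_m'$, with weight $x_m+2$;
- the points of the net of each $\Theta_m$, with weight $x_m+\mathcal H_m+2$.

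The rule uses no unknown quantity.

**Theorem 5.1.** *Assume* **A0**–**A3**, *and put*
$$\mathcal B_n=\min_{m\in\mathcal M_n}\Big\{\ell(\widehat\theta_m)+\frac{\kappa_n}n\Big(x_m(\mathcal H_m\wedge R_n)^\beta+x_m^{1/(1-\beta)}\Big)\Big\}.$$
*If $\mathcal B_n\to0$ in probability, then*
$$\ell(\widehat\theta_{\widehat m})\le(1+o_P(1))\,\mathcal B_n.$$

Write $\mathcal O_n=n\min_m\ell(\widehat\theta_m)$, $\mathcal O_n'=n\min_m\ell(\widehat\theta'_m)$ and $\bar x_n=\max_mx_m$.

**Corollary 1 (efficiency).** *Assume* **A0**–**A3** *and $\mathcal O_n=o_P(n)$. Suppose that, for some $\nu\in[1,1/\beta)$,*
$$\mathcal O_n'=O_P(\mathcal O_n^{\nu})\qquad\text{and}\qquad\kappa_n\bar x_n=o_P(\mathcal O_n^{1-\nu\beta}).\tag{5.1}$$
*Then $\ell(\widehat\theta_{\widehat m})/\min_m\ell(\widehat\theta_m)\to1$ in probability.*

Since $\beta$ can be close to $1/2$, the first condition allows the normalized oracle loss to be almost squared when the sample is halved. The second plays the role of the usual requirement that the oracle dimension tend to infinity.

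**Theorem 5.2 (consistency).** *Assume* **A0**–**A3**. *Let $\mathcal M_n$ increase to a countable family whose models and weights do not depend on $n$. Suppose that $\theta^*\in\Theta_{m^*}$, that no other model with $x_m\le x_{m^*}$ contains $\theta^*$, and that*
$$|\theta-\theta^*|_w\le C\|\theta-\theta^*\|_*\quad\text{for }\theta\in\Theta_{m^*}\text{ near }\theta^*.\tag{5.2}$$
*Then $\mathbb P(\widehat m=m^*)\to1$.*

**Remark 2.** Yang (2005) shows that a consistent criterion cannot be minimax-rate optimal. There is no conflict: our statements concern a fixed $\theta^*$, and the remainder in Theorem 5.1 is at least $\kappa_n/n$.

## 6. Examples: ARMA and GARCH models

Take
$$\Psi_1^t=(0,1),\qquad\Psi^t_{2j}=(X_{t-j},0),\qquad\Psi^t_{2j+1}=(0,X_{t-j}^2),$$
and write $a_j=\theta_{2j}$ and $b_j=\theta_{2j+1}$. Let $\Theta$ be defined by $|\theta_j|\le C_0j^{-10}$, $b_0\ge\underline h$ and $b_j\ge0$.

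Let the noise satisfy **A0** and $\mathbb E|\xi_0|^{2r}<\infty$ for some $r>6$. Suppose that $\theta^*\in\Theta$ defines one of the following:

- an AR($\infty$) process for which $1-\sum_ja_j^*z^j$ has no zero in the closed unit disc;
- an ARCH($\infty$) process with $\|\xi_0^2\|_r\sum_{j\ge1}b_j^*<1$.

The models are the closures of the following subsets of $\Theta$. In both, $P$ and $Q$ are polynomials with $\deg P\le p$, $\deg Q\le q$ and $Q(0)=1$.

- **ARMA($p,q$):** $b_j=0$ for $j\ge1$ and $1-\sum_j a_jz^j=P/Q$, where $P$ and $Q$ have no zero in the closed unit disc.
- **GARCH($p,q$), $p\ge1$:** $a_j=0$ and $\sum_{j\ge1}b_jz^j=P/Q$, where $P$ and $1-Q$ have nonnegative coefficients and $Q(1)>0$.

Common roots and zero coefficients are allowed. Let $\mathcal M_n$ contain all these models with $p,q\le\bar p_n$, where $\bar p_n\to\infty$ and $\bar p_n\le n$. Put $|m|=p+q+1$, $x_m=2+3\log|m|$ and $\kappa_n=\log\log n$.

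**Corollary 2.** *In this setting, the following statements hold.*

1. *Inequality (1.2) holds with any exponent larger than the $\beta$ used in the criterion.*
2. *If $\theta^*$ is an ARMA($p^*,q^*$) or GARCH($p^*,q^*$) parameter with coprime polynomials of exact degrees $p^*$ and $q^*$, that model is selected with probability tending to one.*
3. *Let $X$ be a Gaussian AR($\infty$) process whose coefficients $a_j^*$ are drawn independently and uniformly from $[-s_j,s_j]$. Suppose that either*
   - *$s_j=sj^{-\delta}$ with $\delta\ge10$, and $\bar p_n=n$; or*
   - *$s_j=se^{-\delta j}$ with $\delta>0$, and $\bar p_n=\lceil\log^2n\rceil$.*

   *Take $s>0$ small enough that $\theta^*\in\Theta$ and $\sum_js_j\le1/2$. Then $\ell(\widehat\theta_{\widehat m})/\min_m\ell(\widehat\theta_m)\to1$ in probability, under the joint law of the coefficients and the data.*

## 7. Proofs

### 7.1. Proofs of Section 3

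We use two standard facts about $[\cdot]_p$. First, it is invariant under lags, stays finite under Lipschitz maps, and satisfies Hölder's inequality for products. Second, for $p\ge2$,
$$\Big\|\sum_ta_t(Z_t-\mathbb EZ_t)\Big\|_p\le C_p[Z]_p\Big(\sum_ta_t^2\Big)^{1/2}.\tag{7.1}$$
This follows by expanding $Z_t$ into its martingale projections and applying Burkholder's inequality at each lag.

By **A1** and **A2**, the supremum over $\Theta$ of $|\widehat f_\theta^t-f_\theta^t|+|\widehat H_\theta^t-H_\theta^t|$ is $O(t^{-9})$ in $L^r$. Hence $\sup_\Theta|\widehat C_I-C_I|=O_P(1)$. For $t>n/4$, the initial values change each entry of the summands used in Section 3.2, and each term of the contrast, by $O(n^{-9})$ in $L^1$. This is smaller than all error terms below, and we ignore it.

Put $S_I(a)=\sum_{t\in I}\zeta_t^\top z_t(a)$.

**Lemma 1.** *Assume* **A0**–**A3**. *Let $I\subset\{1,\dots,n\}$ be a nonrandom interval with $|I|\asymp n$, and write $u=\theta-\theta^*$. The following bounds are uniform in $\theta\in\Theta$ and in the sequences $a,b$.*

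*(a) $|u|_w\le C\|u\|_*^{8/9}$. Moreover $\ell(\theta)=\|u\|_*^2(1+O(\|u\|_*^{2/3}))$ and $\ell(\theta)\asymp\|u\|_*^2$.*

*(b) $|S_I(a)|\le O_P(\sqrt n)|a|_w$. For a fixed $2\times2$ matrix $M$, the sum $\sum_{t\in I}z_t(a)^\top Mz_t(b)$ differs from its mean by $O_P(\sqrt n)|a|_w|b|_w$.*

*(c) The derivative of $C_I$ at $\theta$ in the direction $a$ is*
$$-2S_I(a)+2|I|\langle u,a\rangle_*+O_P(1)\,|a|_w\big(\sqrt n|u|_w+n|u|_w^2\big).$$

*(d) If a random $\theta\in\Theta$ satisfies $\widehat C_I(\theta)\le\widehat C_I(\theta^*)+o_P(n)$, then $\|u\|_*=o_P(1)$ and*
$$\widehat C_I(\theta)-\widehat C_I(\theta^*)=-2S_I(u)+(1+o_P(1))|I|\,\|u\|_*^2+O_P(1).$$

*Proof.* The variable $U_t=1+\sup_jj^{-1/2}|\Psi_j^t|$ belongs to $L^r$, and $|(f_a^t,H_a^t)|\le|a|_wU_t$. On the convex set $\Theta$, the derivatives of $\gamma$ in $(f,H)$ up to order three are bounded by $CU_t^2(1+\xi_t^2)$. By Taylor's formula, the derivative of $\gamma(\cdot,X_t)$ at $\theta$ in the direction $a$ is
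$$-2\zeta_t^\top z_t(a)+2z_t(u)^\top A_tz_t(a)+O\big(|a|_w|u|_w^2U_t^5(1+\xi_t^2)\big),\tag{7.2}$$
where
$$A_t=\begin{pmatrix}1&\sqrt2\xi_t\\\sqrt2\xi_t&2\xi_t^2-1\end{pmatrix}.$$
The remainder is integrable, and $\mathbb EA_t$ is the identity matrix.

(a) The part of $u$ beyond index $k$ is $O(k^{-8.5})$ for $|\cdot|_w$ and $O(k^{-9})$ for $\|\cdot\|_*$. So **A3** gives $|u|_w\le C(k\|u\|_*+k^{-8})$ for all $k$. Optimizing in $k$ gives the first bound. Integrating (7.2) along the segment and taking expectations gives $\ell(\theta)=\|u\|_*^2+O(|u|_w^3)$, hence the second. Finally, $\Theta$ is compact for $|\cdot|_w$, and $\ell$ is continuous and vanishes only where $\|u\|_*=0$. This gives the last claim.

(b) Let $(\mathsf e_j)$ be the unit sequences. Burkholder's inequality gives $\|S_I(\mathsf e_j)\|_4\le C\sqrt n$. Since $\sum_j j^{-2}<\infty$, we get $\sup_jj^{-1/2}|S_I(\mathsf e_j)|=O_P(\sqrt n)$.

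Next, $z_t(\mathsf e_i)^\top Mz_t(\mathsf e_j)$ is a sum of products of two dictionary coordinates and a Lipschitz function of $H_{\theta^*}^t$. Its norm $[\cdot]_{r/3}$ is therefore bounded. By (7.1), the centered sum is $O(\sqrt n)$ in $L^p$, where $p=\min(r/3,4)>2$. We conclude because $\sum_{i,j}(ij)^{-p/2}<\infty$.

(c) The same argument applies to the martingale $\sum_tz_t(\mathsf e_i)^\top(A_t-\mathbb EA_t)z_t(\mathsf e_j)$. It remains to sum (7.2) over $t$.

(d) The uniform ergodic theorem on $\Theta$ gives $\ell(\theta)=o_P(1)$. Integrating (c) leaves a remainder $O_P(\sqrt n|u|_w^2+n|u|_w^3)$, which is $o_P(1+n\|u\|_*^2)$ by (a). ∎

*Proof of Proposition 1.* Recall that $\sqrt n\asymp d^7$.

*The preliminary estimator.* Let $\widetilde u=\widetilde\theta-\theta^*$. Lemma 1 gives $n\|\widetilde u\|_*^2\le O_P(1)(1+\sqrt n\|\widetilde u\|_*^{8/9})$. Hence
$$\|\widetilde u\|_*=O_P(n^{-9/20}),\qquad|\widetilde u|_w=O_P(n^{-2/5}).$$

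*The matrices.* Let $F=\mathbb E[z_0^\top z_0]$ and $G=\mathbb E[z_0^\top\Omega z_0]$, both of size $d\times d$. We have $|\widetilde z_t(a)-z_t(a)|\le C|a|_w|\widetilde u|_wU_t^2$. The residual differs from $\xi_t$ by at most $C|\widetilde u|_wU_t(1+|\xi_t|)$, so $\widehat\Omega-\Omega=O_P(n^{-2/5})$. By Lemma 1(b) and **A3**, uniformly in $a,b\in\mathbb R^d$,
$$|a^\top(\widehat F-F)b|+|a^\top(\widehat G-G)b|\le O_P(n^{-2/5})|a|_w|b|_w\le O_P(d^{-3.6})\|a\|_*\|b\|_*.\tag{7.3}$$
The same bound holds with $N^{-1}\sum_{t\in I_2}z_t^\top\Omega z_t$ in place of $\widehat G$.

The eigenvalues of $\widehat\Sigma$ lie between those of $\widehat\Omega$, which gives $\Lambda$. For $u\in\Theta-\Theta$ we have $\sqrt n\|u-\pi u\|_*=O(d^{-2})$. Together with (7.3), this proves statement 3. It also gives $|\mu|=O_P(n^{1/20})=O_P(d^{0.7})$.

*Expansion of $Y$.* The vector $\sum_{t\in I_2}\widetilde z_t^\top\widetilde\zeta_t$ is $-1/2$ times the gradient of $\widehat C_{I_2}$ at $\widetilde\theta$ in the first $d$ coordinates. Apply Lemma 1(c) to $a=(N\widehat F)^{-1/2}e$ with $|e|=1$, for which $|a|_w=O_P(d^{-6})$. The remainder is $O_P(d^{-3.2})$. Truncating $\widetilde u$ costs $O_P(d^{-2})$, and replacing $F$ by $\widehat F$ costs $O_P(d^{-2.9})$. So, in Euclidean norm,
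$$Y=\mu+Z+\tau W+O_P(d^{-2}),\qquad Z=\sum_{t\in I_2}\Delta_t,\qquad\Delta_t=(N\widehat F)^{-1/2}z_t^\top\zeta_t.\tag{7.4}$$
The error term does not involve $W$.

*Gaussian approximation.* We use Lindeberg's method with completion of the conditional variance, a classical device for martingales (see Cattaneo, Masini and Underwood, 2022). Work given $\mathcal F$, on the event $\widehat F\succeq F/2$. The $\Delta_t$ are martingale differences with $|\Delta_t|\le Cdn^{-1/2}U_t|\zeta_t|$. Let $D_t$ be their conditional covariances, and put
$$\Gamma_t=\widehat\Sigma+\tau^2I_d-\sum_{n_0<s\le t}D_s.$$
By (7.3), the Frobenius norm of $\Gamma_n-\tau^2I_d$ is $O_P(d^{-3.1})=o_P(\tau^2)$.

Replace $\Delta_t$ and $D_t$ by zero from the first date at which $\Gamma_t\succeq\tau^2I_d/2$ fails. This date is predictable, and with probability tending to one nothing is changed.

For a Borel set $E$, put $\varphi_t(z)=\mathcal N(z,\Gamma_t)(E)$. This function is predictable, and its third derivatives in unit directions are bounded by $C\tau^{-3}$. Moreover $\varphi_{t-1}$ is the convolution of $\varphi_t$ with $\mathcal N(0,D_t)$. Let $Z_t$ be the partial sums of the $\Delta_t$, and $\mathbb E_{t-1}$ the expectation given the past. Since $\Delta_t$ and $\mathcal N(0,D_t)$ have the same first two conditional moments,
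$$\big|\mathbb E_{t-1}\varphi_t(Z_t)-\varphi_{t-1}(Z_{t-1})\big|\le C\tau^{-3}\,\mathbb E_{t-1}|\Delta_t|^3.$$
Summing over $t$, the conditional law of $Z+\Gamma_n^{1/2}W$ is within $O_P(\tau^{-3}d^3n^{-1/2})=O_P(d^{-1/4})$ of $\mathcal N(0,\widehat\Sigma+\tau^2I_d)$ in total variation.

The distance between two Gaussian laws is bounded by a constant times the standardized difference of their means, plus the Frobenius norm of the standardized difference of their covariances. So, given the whole trajectory, the laws of $Y-\mu$ and $Z+\Gamma_n^{1/2}W$ are within $O_P(d^{-2}/\tau+d^{-3.1}/\tau^2)=o_P(1)$. Removing $\tau^2I_d$ from the covariance costs $O_P(\tau^2\sqrt d)$. This proves statement 1.

*Near-maximizers.* Let $\theta,\theta'\in\Theta$ have images $v,v'$ of norm at most $d$. On the segment joining them, $\|u\|_*=O_P(d/\sqrt n)$ and $|u|_w=O_P(d^2/\sqrt n)$. Also $|\theta'-\theta|_w\le O_P(d^{-6})|v'-v|+O(d^{-8.5})$. Integrating Lemma 1(c) gives
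$$\begin{aligned}C_{I_2}(\theta')-C_{I_2}(\theta)={}&-2S_{I_2}(\theta'-\theta)+N\big(\|\theta'-\theta^*\|_*^2-\|\theta-\theta^*\|_*^2\big)\\&+O_P(d^{-2})(1+|v'-v|).\end{aligned}$$
Truncation at $d$ changes the linear term by $O_P(d^{-1.5})$ and the quadratic terms by $O_P(d^{-1})$. Replacing $F$ by $\widehat F$ costs $O_P(d^{-2.6})|v'-v|$. Using (7.4) and $\tau|W|=O_P(d^{-3/4})$, we obtain, uniformly in $\theta$ and $\theta'$,
$$\widehat C_{I_2}(\theta')-\widehat C_{I_2}(\theta)=|v'|^2-|v|^2-2\langle Y,v'-v\rangle+o_P(d^{-1/2})(1+|v'-v|).$$
Take $\theta=\widehat\theta_m$, and let $\theta'$ attain the minimum defining $g_m(v')$. Add $\widehat C_{I_1}(\theta')-\widehat C_{I_1}(\theta)$ to both sides. The left side becomes nonnegative, and $|v|^2+\widehat C_{I_1}(\theta)\ge2g_m(v)$. This gives (3.1) at $y=Y$, for all $m$ at once. ∎

### 7.2. Proofs of Section 4

In this subsection, constants depend only on $(\Lambda,\beta)$. The next lemma shows that an independent noise correlates with the whole set of near-maximizers no more than with a single point. Perturbing a Gaussian field to study its near-maximizers is a familiar method (Chatterjee, 2014).

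**Lemma 2.** *Let $Y\sim\mathcal N(\bar y,\Sigma)$ and $W\sim\mathcal N(0,\Sigma)$ be independent, with $\|\Sigma\|\le\Lambda$. Fix $m$, $\mu\in\mathbb R^d$ and $R,x\ge1$. With probability at least $1-e^{-x}$,*
$$|\langle W,v-\mu\rangle|\le CR\sqrt x\quad\text{for all }v\in\mathcal V_m(Y)\text{ with }|v-\mu|\le R.$$

*Proof.* Let $\eta=d^{-1/2}$. The vectors $Y'=Y+\eta W$ and $W'=W-\eta(Y-\bar y)$ are independent, and
$$(1+\eta^2)W=W'+\eta(Y'-\bar y).$$
We may assume that $\mathcal T_m\cap\{|v-\mu|\le R\}$ is nonempty. Let $v^\circ$ maximize $\langle Y',\cdot\rangle-g_m$ on this set. For $v$ as in the statement, add the inequality expressing the optimality of $v^\circ$ against $v$ to (3.1) with $v'=v^\circ$. This gives $\eta\langle W,v-v^\circ\rangle\le\eta(1+2R)$. Therefore
$$\langle W,v-\mu\rangle\le3R+|\langle W',v^\circ-\mu\rangle|+\eta R\,|Y'-\bar y|.$$
The point $v^\circ$ is a function of $Y'$. So the inner product on the right is conditionally centered Gaussian, with variance at most $2\Lambda R^2$. Also $|Y'-\bar y|\le C(\sqrt d+\sqrt x)$ outside an event of probability $e^{-x}/4$. This proves the one-sided bound with failure probability $e^{-x}/2$. Apply it also to $-W$. ∎

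**Lemma 3.** *In the setting of Proposition 2, condition on $Y_+$ and let $2^i\ge\rho$. With probability at least $1-C\alpha_i$, we have $|p^{(i)}-\mu|\le3\rho$ and*
$$|\langle v-p^{(i)},\mu-p^{(i)}\rangle|\le\alpha|v-\mu|^2+C\alpha^{-9}x_m4^{\beta i}\tag{7.5}$$
*for all $m$ and all $v\in\mathcal V_m(Y)$ with $|v-c|\le2^i$.*

*Proof.* *Change of law.* The vectors $Y_\pm$ are independent with law $\mathcal N(\mu,2\Sigma)$. So, given $J$, the endpoint $B_{t_J}$ has law $\mathcal N(\sqrt{t_J}(\mu-c),2t_J\Sigma)$.

Consider a second law, under which $B$ is a Brownian motion on $[0,\infty)$, independent of $J$, with drift $\mu-c$ and covariance $2\Sigma$ per unit time. The endpoint then has mean $t_J(\mu-c)$ and the same covariance. Given the endpoint, the earlier path is the same bridge under both laws. The two laws of $(J,(B_t)_{t\le t_J})$ are thus at total variation distance at most
$$C(\sqrt{t_J}-1)\rho\le CK\varepsilon2^i=C\alpha_i.$$
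It suffices to prove the lemma under the second law, with $y_J$ in place of $Y$. There we can run the recursion for all $j<K$, independently of $J$. Put $e_j=|p_j-\mu|$.

*Control of the noise.* The vector $\sqrt\varepsilon(V_j-\mu)/2$ has law $\mathcal N(0,\Sigma/2)$ and is independent of $(y_j,p_j)$. The vector $y_j$ is Gaussian with covariance $\Sigma/2$. Apply Lemma 2 for all $j<K$, all $m$ and $R=1,2,4,\dots,2^{i+1}$, with $x=x_m+\log(K(i+2)/\alpha_i)$. Apply also a Gaussian tail bound to $\langle V_j-\mu,\mu-p_j\rangle$. With probability at least $1-2\alpha_i$, every $v\in\mathcal V_m(y_j)$ with $|v-c|\le2^i$ satisfies
$$|\langle V_j-\mu,v-p_j\rangle|\le C\Big(\frac{x_m\log(1/\alpha_i)}\varepsilon\Big)^{1/2}(1+|v-p_j|+e_j).$$
We work on this event. For a trial point $p=p_j\pm\alpha(v-p_j)$, we have $\alpha|v-p_j|\le e_j+|p-\mu|$. If $\alpha_0$ is small enough, Young's inequality and the definition of $\lambda$ give
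$$2|\langle V_j-\mu,p-p_j\rangle|\le\frac{e_j^2+|p-\mu|^2}K+\mathrm{cost}(p).$$
Hence $\Phi(p)=|V_j-p|^2-|V_j-p_j|^2+\mathrm{cost}(p)$ satisfies
$$\big(1-\tfrac1K\big)|p-\mu|^2-\big(1+\tfrac1K\big)e_j^2\le\Phi(p)\le\big(1+\tfrac1K\big)|p-\mu|^2-\big(1-\tfrac1K\big)e_j^2+2\,\mathrm{cost}(p).\tag{7.6}$$

*Few steps are bad.* Since $\Phi(p_{j+1})\le\Phi(p_j)=0$, we get $e_{j+1}^2\le\frac{K+1}{K-1}e_j^2$. The product of $K$ such factors is at most $9$, so $e_j\le3\rho$ for all $j$. In particular $|p_J-c|\le2^{i+2}$, and $p^{(i)}=p_J$.

Call step $j$ *bad* if some trial point satisfies
$$|p-\mu|^2+2\,\mathrm{cost}(p)<(1-\alpha^2)e_j^2.$$
This forces $e_j>1$. By (7.6) and $K\ge\alpha^{-3}$, it also implies
$$e_{j+1}^2\le\frac{1-\alpha^2+3/K}{1-1/K}\,e_j^2\le(1-\alpha^2/2)e_j^2.$$
If there are $k$ bad steps, the last one satisfies $1<e_j^2\le9\cdot4^i(1-\alpha^2/2)^{k-1}$. So $k\le Ci/\alpha^2\le CK\alpha_i$, and step $J$ is bad with probability at most $C\alpha_i$.

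*Orthogonality.* Suppose that step $J$ is not bad, and put $\chi=|\langle v-p_J,\mu-p_J\rangle|$. Expanding $|p-\mu|^2$ at the two trial points attached to $v$ gives
$$\chi\le\frac\alpha2\big(|v-p_J|^2+e_J^2\big)+\frac{\lambda x_m}\alpha\le\frac\alpha2|v-\mu|^2+\alpha\chi+\frac{\lambda x_m}\alpha.$$
Finally, $\lambda\le4\alpha^{-8}i^{16}2^i\le C\alpha^{-8}4^{\beta i}$ because $\beta>1/2$. This proves (7.5). ∎

*Proof of Proposition 2.* With probability at least $1-e^{-x}$, every $c'\in\mathcal C$ satisfies
$$2|\langle Y_+-\mu,c'-\mu\rangle|\le4|c'-\mu|\sqrt{\|\Sigma\|(x_{c'}+x)}\le\tfrac12|c'-\mu|^2+8\|\Sigma\|(x_{c'}+x).$$
The definition of $c$ then gives $\rho^2\le3|c'-\mu|^2+32\|\Sigma\|(x_{c'}+x)$. This is statement 1.

Since $\sum_i\alpha_i\le2\alpha$, with probability at least $1-C\alpha$ the conclusion of Lemma 3 holds for all $i$ with $2^i\ge\rho$. This event does not depend on $(v_m)$. On it, $|p^{(i)}-\mu|\le5\rho$ for every $i$, because $|p^{(i)}-c|\le4\rho$ when $2^i<\rho$.

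Put $l_m=|v_m-\mu|$. Fix a pair $(m,m')$, with scale $i$. The expression in braces in (4.1) equals $L(m)-L(m')+E$, where
$$E=2\langle v_m-v_{m'},\mu-p^{(i)}\rangle.$$
We claim that
$$|E|\le C\alpha\big(L(m)+L(m')\big).\tag{7.7}$$

*Case 1: $l_m\vee l_{m'}\ge\rho/\alpha$.* Then $|E|\le10\rho(l_m+l_{m'})\le20\alpha(l_m\vee l_{m'})^2$.

*Case 2: $2^i<\rho$.* Both points are within $\alpha\rho$ of $c$. So $|E|\le20\alpha\rho^2$, while $l_m\ge(1-\alpha)\rho$.

*Case 3: neither holds.* Both points are near-maximizers, and (7.5) applies to them. By the minimality of $i$,
$$|E|\le2\alpha(l_m^2+l_{m'}^2)+C\alpha(\omega_m+\omega_{m'})\big(1+|v_m-c|+|v_{m'}-c|\big)^{2\beta}.$$
For the term in $\omega_m$, use $|v_{m'}-c|\le|v_m-c|+l_m+l_{m'}$ and $\omega l^{2\beta}\le l^2+\omega^{1/(1-\beta)}$. Treat the term in $\omega_{m'}$ symmetrically. This proves (7.7).

Let $m_0$ minimize $L$. By (7.7), the maximum in (4.1) at $m=m_0$ is at most $2C\alpha L(m_0)$. At $m=\widehat m$, taking $m'=m_0$, it is at least $(1-C\alpha)L(\widehat m)-(1+C\alpha)L(m_0)$. Comparing the two gives statement 2. ∎

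*Proof of Proposition 3.* Take $a\ge1$ with $4a^2\ge A$. Let $q=\mathbb P(\mathcal N(0,1)>a)$ and $d=\lfloor1/q\rfloor$. Split $\{-a,a\}^d$ into two sets according to the parity of the number of minus signs, and draw $\mu$ uniformly from $\{-a,a\}^d$.

One projection is $a\,\mathrm{sign}(Y)$. The other is the same point with the coordinate of smallest $|Y_k|$ flipped. Their squared distance is $4a^2$.

Given $Y$, the signs of the $Y_k$ are wrong independently, with probabilities $q_k=(1+e^{2a|Y_k|})^{-1}$. Since $\mathbb Eq_k=q$, we have $\sum_kq_k\le4$ with probability at least $3/4$. By Mills' inequality, $\mathbb P(|Y_k|\le1/a)\ge q$. So $\min_k|Y_k|\le1/a$ with probability at least $1-e^{-dq}\ge1/2$.

When both events hold, each projection has posterior probability at least $e^{-2}\prod_k(1-q_k)\ge e^{-10}$. The rule rejects one of them, and averaging over $\mu$ concludes the proof. ∎

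### 7.3. Proofs of Section 5

*Proof of Theorem 5.1.* The objects $\widehat\Sigma$, $\mu$, $\mathcal T_m$, $g_m$ and $\mathcal C$ are $\mathcal F$-measurable. The events of Proposition 2 depend only on these objects, on $Y$ and on the auxiliary draws. By Proposition 1(1), their probability bounds remain valid up to $o(1)$.

Put $l_m=|v(\widehat\theta_m)-\mu|$. Apply Proposition 2(1) to the three kinds of points in $\mathcal C$, taking in the net of $\Theta_m$ the point nearest to $\widehat\theta_m$. With Proposition 1(3) and Lemma 1(a), this gives, uniformly in $m$,
$$\rho=O_P(d^{0.7}),\qquad\rho^2=O_P(R_n),\qquad\rho^2\le O_P(1)(l_m^2+x_m+\mathcal H_m).\tag{7.8}$$

Since $1/\alpha\le\log n$, we have $d-|\mu|\ge\rho/\alpha$ with probability tending to one. Then $|v(\widehat\theta_m)|>d$ implies $l_m\ge\rho/\alpha$. By Proposition 1(2), the family $(v(\widehat\theta_m))$ is therefore covered by Proposition 2(2), and
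$$L(\widehat m)\le(1+o_P(1))\min_mL(m).\tag{7.9}$$

To bound the penalty, use $|v_m-c|\le l_m+\rho$, then (7.8), and
$$\omega_ml_m^{2\beta}\le\alpha l_m^2+(\alpha^{-13}x_m)^{1/(1-\beta)}.$$
Since $\alpha^{-13/(1-\beta)}=o(\kappa_n)$, we obtain, uniformly in $m$,
$$\mathrm{pen}(m)\le o_P(1)\Big\{l_m^2+\kappa_n\big(x_m(\mathcal H_m\wedge R_n)^\beta+x_m^{1/(1-\beta)}\big)\Big\}.$$

Let $m$ attain $\mathcal B_n$. Its loss tends to zero, so Lemma 1(a) and Proposition 1(3) give $l_m^2=(1+o_P(1))N\ell(\widehat\theta_m)+o_P(1)$. By (7.9),
$$l_{\widehat m}^2\le(1+o_P(1))N\mathcal B_n=o_P(n).$$
The same equivalence between $l^2$ and $N\ell$ thus holds for $\widehat m$. Since $N\mathcal B_n\ge\kappa_n/2\to\infty$, the theorem follows. ∎

*Proof of Corollary 1.* We have $R_n\le\mathcal O'_n+\bar x_n$ and $1+\beta\le1/(1-\beta)$. So, for large $n$,
$$n\mathcal B_n\le\mathcal O_n+\kappa_n\bar x_n(\mathcal O_n')^\beta+2(\kappa_n\bar x_n)^{1/(1-\beta)}.$$
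By (5.1), the right side is $(1+o_P(1))\mathcal O_n$. Apply Theorem 5.1. ∎

*Proof of Theorem 5.2.* Lemma 1(b), Lemma 1(d) and (5.2) show that $n\ell(\widehat\theta_{m^*})$ and $n\ell(\widehat\theta'_{m^*})$ are $O_P(1)$. So $l_{m^*}$ and $\rho$ are $O_P(1)$, and
$$L(m^*)=(1+o_P(1))\,\omega_{m^*}^{1/(1-\beta)}=o_P(n).$$
Only finitely many weights lie below any given level. Hence there is $\eta>0$ such that $L(m)\ge(1+\eta)\omega_{m^*}^{1/(1-\beta)}$ whenever $x_m>x_{m^*}$.

The remaining models other than $m^*$ are finitely many compact sets that do not contain $\theta^*$. For them, $L(m)$ is at least a constant times $n$, with probability tending to one. Inequality (7.9), whose proof did not use the condition on $\mathcal B_n$, excludes both kinds of models. ∎

### 7.4. Proof of Corollary 2

*Assumptions* **A1** *and* **A2**. The first holds by the definition of $\Theta$. For the second it suffices that $[X]_r$ and $[X^2]_r$ be finite. In the AR case the moving average coefficients are summable by Wiener's lemma, so $[X]_{2r}<\infty$. In the ARCH case, $\delta_t=\|X_t^2-X_t'^2\|_r$ satisfies $\delta_t\le\|\xi_0^2\|_r\sum_jb_j^*\delta_{t-j}$ for $t\ge1$, so it is summable. Then $[X]_r<\infty$ because the square root is Lipschitz on $[\underline h,\infty)$.

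*Assumption* **A3**. We first check that the spectral densities of $X$ and $X^2$ are bounded below. For $X$, and for $X^2$ in the ARCH case, this holds because the process solves an autoregression with summable coefficients and nondegenerate uncorrelated errors.

In the AR case, a linear combination of the $X_t^2$ is a quadratic form $\sum M_{st}\xi_s\xi_t$ with $M$ symmetric. Its variance is $(\mathbb E\xi_0^4-1)\sum_s M_{ss}^2+2\sum_{s\ne t}M_{st}^2$, which is comparable to its value for Gaussian noise. For Gaussian noise, the spectral density of $X^2$ is a multiple of the convolution square of that of $X$, and so is bounded below.

Let $U$ be $f_u^0$ or $H_u^0$. These lower bounds and (7.1) give $\|U\|_4\le C\|U\|_2$. Since $\mathbb EU^2\le\|U/H^0_{\theta^*}\|_2\|U\|_4\|H^0_{\theta^*}\|_4$, we get $\|U\|_2\le C\|u\|_*$. Thus
$$\Big(\sum_{j\ge2}u_j^2\Big)^{1/2}\le C\|u\|_*,\qquad|u_1|\le C\|u\|_*+C\sum_{j\ge2}|u_j|.\tag{7.10}$$
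Assumption **A3** follows by the Cauchy–Schwarz inequality.

*Statement 1.* We use Warren's bound in the form given by Goldberg and Jerrum (1995): $M\ge k$ polynomials of degree at most $D$ in $k$ real variables take at most $(8eDM/k)^k$ sign vectors in $\{-,0,+\}^M$.

The coordinates $\theta_1,\dots,\theta_n$ are polynomials of degree at most $n$ in $|m|$ parameters, namely $b_0$ and the free coefficients of $P$ and $Q$. Compare each coordinate with a grid of mesh $n^{-2}$ in $[-C_0,C_0]$, which gives $O(n^3)$ polynomials. Two points of the model with the same sign vector are at $\ell^1$ distance $O(1/n)$. Hence $\mathcal H_m\le C|m|\log n$.

For any $\beta'>\beta$ and large $n$, the remainder in $\mathcal B_n$ is therefore at most $(|m|\log n)^{\beta'}/n$, uniformly in $m$. Finally, let $\theta^{(k)}$ be $\theta^*$ truncated after lag $k$. For large $k$ it belongs to the AR($k$) or ARCH($k$) model. If $k\to\infty$ slowly, Lemma 1(d) shows that the QMLE of this model is consistent. So $\mathcal B_n\to0$, and Theorem 5.1 applies.

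*Statement 2.* Within a model the coefficients of $P$ and $Q$ are bounded, so points of the closure are still rational with the same bounds on the degrees. By coprimality, any other model containing $\theta^*$ has more parameters than $m^*$, and hence a larger weight.

If $\theta\to\theta^*$ in $\Theta_{m^*}$, every limit of $(P,Q)$ satisfies $PQ^*=P^*Q$, so it equals $(P^*,Q^*)$. Near $\theta^*$, the zeros of $Q$ thus stay uniformly outside the unit circle. The numerator of $P/Q-P^*/Q^*=(PQ^*-P^*Q)/(QQ^*)$ has bounded degree. So both the $|\cdot|_w$ norm and the $\ell^2$ norm of the coefficients of this function are equivalent to the norm of the numerator. With (7.10) this gives (5.2), and Theorem 5.2 applies.

*Statement 3.* Let $k=\max\{j:s_j\ge n^{-1/2}\}$. It is of order $n^{1/(2\delta)}$ in the first case and $\log n$ in the second. In both, $\kappa_n\bar x_n=o(k^{1-\beta})$, $\log|\mathcal M_n|=o(k)$ and $n\|\theta^{(k)}-\theta^*\|_*^2=O(k)$.

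We first bound the oracle from above. Over sequences $a$ supported on $\{1,\dots,2k\}$ with $\|a\|_*\le1$, we have $\mathbb E\sup_aS_I(a)^2\le Cnk$. Apply Lemma 1(d) to $\theta^{(k)}$ and to the AR($k$) estimator, whose contrast is no larger. The error $u$ of this estimator satisfies $n\|u\|_*^2\le O_P(1)(k+\sqrt{nk}\,\|u\|_*)$. Hence $\mathcal O_n$ and $\mathcal O_n'$ are $O_P(k)$.

For the lower bound, fix $\eta\in(0,1)$. For $j\le k$, cut $[-s_j,s_j]$ into equal intervals of length between $\eta n^{-1/2}$ and $2\eta n^{-1/2}$. Condition on the intervals that contain the $a_j^*$, $j\le k$, and on the values $a^*_j$, $j>k$. Then $(a_j^*)_{j\le k}$ is uniform on a box.

The spectral densities are uniformly bounded above and below. So the Kullback divergence between two of the laws of the sample is at most $Cn|a-a'|^2\le C\eta^2k$, and the same bound holds for the mutual information. For a small absolute constant $c_1$, a ball of radius $c_1\eta\sqrt{k/n}$ has conditional mass at most $e^{-2k}$. For large $n$, the union of such balls around the $|\mathcal M_n|$ estimators has mass at most $e^{-k}$. By Fano's inequality, it contains the truth with probability at most $C\eta^2+(\log2)/k$.

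With (7.10) and Lemma 1(a), this shows that $k=O_P(\mathcal O_n)$. So (5.1) holds with $\nu=1$ under the joint law. The conclusion of Theorem 5.1 holds for each $\theta^*$, hence under the joint law by dominated convergence. The proof of Corollary 1 now applies. ∎
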